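# Measuring Sorting in Sparse Spatial Networks When the Popularity Law Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial network is sorted when its popular nodes occupy the same regions. Papamichalis and Ruane measure sorting by a copula parameter $\psi$ and estimate it from one graph on $n$ nodes at rate $n^{-1/2}$, taking the law of latent popularity to be uniform. We determine how much of this survives, in their one-dimensional hard-range model, when that law is only known to be near uniform. First, estimation becomes logarithmic. With known link parameters, $\psi$ bounded away from zero, and a popularity density within $\varepsilon$ of one, the minimax error is $(\log n)^{-2+o(1)}$, whether or not positions are observed. Second, detection stays almost parametric. Over a total-variation neighborhood of the uniform law, counts of slowly growing paths detect $\psi\ge n^{-1/2+o(1)}$. Third, the $o(1)$ cannot be removed. Over any such neighborhood and for every constant $h$, no graph-based test has asymptotic worst-case power above its level at $\psi=h/\sqrt n$. Nor does any fixed finite family of motif densities identify the absence of sorting.

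## 1. Introduction

Neighbors in a spatial network tend to have similar degrees. They may simply share potential neighbors, or popularity may depend on location. Papamichalis and Ruane (2025) separate these explanations in a random-connection model where a copula of strength $\psi$ couples popularity to position. They prove that three graph summaries identify the parameters on a certified box, that five motif counts estimate $\psi$ at rate $n^{-1/2}$, and that the efficient information at $\psi=0$ is positive (their Theorems 2–4). These results fix the popularity marginal to be uniform. The authors list this as a limitation, and in one of their simulations a change of marginal moves the estimate from a true $0.0835$ to $0.0234$.

For observed variables such a restriction is unnecessary, since ranks estimate a copula parameter at rate $n^{-1/2}$ with unknown continuous marginals (Genest et al., 1995; Hoff et al., 2014). A latent popularity, however, is seen only through a few edges. Three questions follow. How well can $\psi$ be estimated when the marginal is unknown? How weak a dependence can be detected? Would a longer fixed list of motifs restore the parametric theory?

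We answer them for the certified submodel with its marginal freed. Under the conditions of Theorems 1 and 2,

$$
\text{estimation error for }\psi=(\log n)^{-2+o(1)},\qquad
\text{smallest detectable }\psi=n^{-1/2+o(1)}.
$$

The contributions are as follows. First, for each point of the certified box with $\psi>0$, we construct a model with an almost uniform marginal whose graph law is within $1/n$ in total variation, although its $\psi$ differs by at least $(\log n)^{-2}$. Second, an estimator based on trees and cycles attains the exponent $2$. Third, a path test detects sorting at an almost parametric rate without knowing the marginal, intensity, or range. Fourth, at suitable marginals near the uniform law, a change of marginal imitates sorting of strength $h/\sqrt n$ for the whole graph. Fifth, small fixed sorting can be imitated exactly on any finite family of motifs.

Several of the tools have precedents. Logarithmic rates are familiar in deconvolution (Fan, 1991), moment matching is a standard route to lower bounds (Cai and Low, 2011), and discrete marginals are known to obscure copulas (Genest and Nešlehová, 2007). Our first construction exploits the square of a fast oscillation, as in Nash (1954). It makes the moments exact by a sampling inequality and a topological argument, following the strategy of Bondarenko et al. (2013). Reading eigenfunctions from star-shaped trees is due to Bickel et al. (2011), and to Abbe et al. (2023) at bounded degree. Our degree inversion parallels that of the $\beta$-model (Chatterjee et al., 2011), and the path test uses the moment-matrix idea of Lindsay (1989).

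The closest analogue of the detection lower bound is the zero-information theorem of Chamberlain (2010) for binary panels; see also Bonhomme (2012), Chen and Santos (2018), and Dhaene and Weidner (2023). Independence of motif densities over all kernels goes back to Erdős et al. (1979), and Dharmawan and Chin (2026) study bounded-order nonidentifiability in a block model. Here the link is fixed, only a univariate law varies, and the two statistical lower bounds cover every function of the graph.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. We write $\operatorname{inj}(D,G)$ for the number of injective homomorphisms from $D$ to $G$, and identify a law with its distribution function. Section 2 defines the model, Sections 3 and 4 state the results, and Section 5 discusses their scope. The Supplement contains the proofs.

## 2. Model and estimand

Let $\mathbb T=\mathbb R/\mathbb Z$. The pairs $(X_i,V_i)\in\mathbb T\times[0,1]$, $i\le n$, are independent with density

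$$
1+b\,a(v)\phi(x),\qquad a(v)=\sqrt3(2v-1),\quad \phi(x)=\sqrt2\cos 2\pi x,\quad b=\sqrt\psi\le 1/\sqrt6 .
$$

Popularity is $W_i=F^{-1}(V_i)$ for a law $F$ on $[0,1]$. Two nodes are *within range* if their distance is at most $\eta/n$. Such pairs are joined independently with probability $H(W_iW_j)$, where $H(s)=1-e^{-\lambda s}$, and no other pairs are joined. We always take $(\lambda,\eta)\in[1,5]\times[5,15]$. The certified submodel has $\psi\le0.15$ and $F=F_\circ$, the uniform law.

Write $P_{\psi,F}$ for the law of the graph $G_n$, and $P^X_{\psi,F}$ for its joint law with the positions. Given $\phi(X_i)=u$, popularity has distribution function

$$
F_u=F-\sqrt3\,b\,u\,F(1-F). \tag{1}
$$

Let $\rho$ be the law of $\phi(X_1)$, the arcsine law on $[-\sqrt2,\sqrt2]$. Up to a geometric factor, the limiting frequency of a connected motif $D$ is

$$
t(D)=t_{\psi,F}(D)=\iint\prod_{ij\in E(D)}H(w_iw_j)\prod_{i\in V(D)}F_u(dw_i)\,\rho(du).
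$$

Fix $0<\varepsilon\le1/4$. Let $\mathcal F_\varepsilon$ be the set of laws with density in $[1-\varepsilon,1+\varepsilon]$, and $\mathcal G_\varepsilon\supset\mathcal F_\varepsilon$ the set of laws with $\mathrm{TV}(F,F_\circ)\le\varepsilon$.

## 3. Logarithmic estimation of the dependence strength

**Theorem 1 (Minimax estimation).** *Fix $(\lambda,\eta)$ and $\varepsilon$.*

*(i) Let $0<\psi\le0.15$ and let $s\ge0$ be an integer. For all large $n$ there are $\psi_n$ and a smooth law $F_n$ with $\|F_n'-1\|_{C^s}\le\varepsilon$ such that*

$$
\psi_n-\psi\asymp\Big(\frac{\log\log\log n}{\log n}\Big)^{4s+2},
\qquad
\mathrm{TV}\big(P^X_{\psi,F_\circ},P^X_{\psi_n,F_n}\big)\le\frac1n .
$$

*(ii) Let $0<\psi_-<0.15$. There is an estimator, using the graph and the known $(\lambda,\eta)$, such that*

$$
\sup_{\psi\in[\psi_-,0.15],\ F\in\mathcal F_\varepsilon}
P_{\psi,F}\Big\{|\widehat\psi-\psi|>C\frac{(\log\log n)^4}{(\log n)^2}\Big\}\longrightarrow0 .
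$$

Part (i) with $s=0$ and the two-point argument show that the minimax error over the class in (ii) is $(\log n)^{-2+o(1)}$, with or without positions. Larger $s$ shows that no finite amount of smoothness restores a polynomial rate.

Part (i) also limits what a goodness-of-fit check can guarantee. Under $(\psi_n,F_n)$, a root-$n$ Wald interval built for the uniform marginal has coverage tending to zero. Yet any specification test based on the graph and positions rejects with probability within $1/n$ of its rejection probability under the uniform model.

The construction starts from (1). Adding a fast oscillation $\tau\xi$ to $F$ leaves its low moments unchanged, but subtracts $\tau^2\xi^2$ from $F(1-F)$. If $\xi^2$ has the same low moments as $w(1-w)$, a larger $b$ cancels the loss exactly. Sections S2 and S3 give the proofs.

## 4. Detection at the independence boundary

**Theorem 2 (Detection and its limits).**

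*(i) There is a test, based on counts of paths of length $O(\sqrt{\log n/\log\log n})$ and not requiring $(\lambda,\eta)$, with the following properties. Its rejection probability tends to zero uniformly over $\psi=0$ and all laws $F$ on $[0,1]$. Its power tends to one uniformly over $F\in\mathcal G_{1/4}$ and*

$$
n^{-1/2}\exp\big(3\sqrt{\log n\,\log\log n}\big)\le\psi\le0.15 .
$$

*(ii) Fix $(\lambda,\eta)$, $\varepsilon$, and $h,\delta>0$. There are $F\in\mathcal G_\varepsilon$ with a smooth positive density and a polynomial $f$ with $\int f\,dF=0$ such that the laws $dF_n=(1+f/\sqrt n)\,dF$ eventually lie in $\mathcal G_\varepsilon$ and*

$$
\limsup_{n\to\infty}\mathrm{TV}\big(P_{h/\sqrt n,F},\,P_{0,F_n}\big)\le\delta .
$$

*(iii) Fix $(\lambda,\eta)$, $\varepsilon$, and integers $q\ge2$, $s\ge0$. There are $F$ with $\|F'-1\|_{C^s}<\varepsilon$ and $\psi_q>0$ with the following property. For each $\psi\le\psi_q$, some $\widetilde F$ obeying the same bound satisfies $t_{0,\widetilde F}(D)=t_{\psi,F}(D)$ for all connected $D$ with at most $q$ vertices.*

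Since $\delta$ is arbitrary in (ii), a test of asymptotic level $\alpha$ over $\mathcal G_\varepsilon$ has asymptotic worst-case power at most $\alpha$ at $\psi=h/\sqrt n$, however large $h$ is.

Path densities are the moments of a spectral measure. Without sorting, its atoms approach zero factorially fast, so a polynomial of low degree nearly annihilates it. Sorting spreads the top atom into a band of width of order $\sqrt\psi$. This gives (i), proved in Section S4.

Parts (ii) and (iii) rest on a completeness property, proved in Section S5. At a suitable marginal, every nontrivial statistic that adds over components has a nonzero first-order response to some change of marginal. No such statistic can therefore respond to sorting alone.

## 5. Discussion

With an unknown popularity law, the presence of sorting remains almost as easy to establish as in the parametric model. Its strength requires a sample size exponential in a power of the inverse accuracy. The direct estimator of Papamichalis and Ruane, which uses observed popularity ranks, is unaffected. So are their two assortativity channels, which are functions of motif frequencies on at most four vertices.

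The results have the following limits. They concern the one-dimensional, one-harmonic model, and no computational efficiency is claimed. The bounds in Theorem 1 differ by iterated logarithms, and the factor $n^{o(1)}$ in Theorem 2 is not determined. Theorem 1(i) holds at the uniform marginal itself. Theorem 2(ii) holds at marginals arbitrarily close to it in total variation, and we do not know whether it holds at $F_\circ$.

# Supplementary Material

We use two classical approximation results (Timan, 1963). Bernstein's inequality states that $\|T'\|_1\le r\|T\|_1$ for a trigonometric polynomial of degree $r$. Jackson's theorem approximates $f\in C^m([-1,1]^d)$ uniformly within $C_{m,d}\|f\|_{C^m}r^{-m}$ by a polynomial of degree at most $r$ in each variable. We also use that a polynomial of degree $r\ge1$ bounded by one on $[-1,1]$ has absolute coefficient sum at most $C^r$.

## S1. Motif estimates and the spectrum of the link

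For a connected $D$ on $q$ vertices, let $v_D$ be the probability that $q$ independent uniform positions put every edge of $D$ within range. Set $\widehat t(D)=\operatorname{inj}(D,G_n)/\{(n)_q\,v_D\}$.

**Lemma S1 (Growing motifs).** *Uniformly in the parameters and in $q\le\log n$, we have $\mathbb E\{\widehat t(D)-t(D)\}^2\le(Cq)^q/n$.*

*Proof.* Given the range event, the first position is uniform and the others lie within $q\eta/n$ of it. Replacing their conditional mark laws by that of the first costs $Cq^2/n$ in total variation, which bounds the bias.

Embeddings with disjoint images are independent. There are at most $(q+1)^q$ overlap patterns. A pattern with $k\le2q$ vertices is connected, so it contributes at most $n^k(2\eta/n)^{k-1}\le nC^q$ to the variance of the count. Finally, $v_D\ge(\eta/n)^{q-1}$, so $(n)_qv_D\ge cn$. ∎

For a law $F$ on $[0,1]$, let $K$ be the operator on $L^2(F)$ with kernel $H(ww')$. Let $z_1,z_2,\dots$ be its eigenvalues in decreasing modulus, padded with zeros. The kernel is bounded by one, so $\sum z_j^2\le1$ and $\|K\|_{L^2\to L^\infty}\le1$. Put $\kappa=e^{-5}$.

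For the law $F_u$, write $K_u$ for the operator, $z(u)$ for its top eigenvalue, and $\Phi_u$ for the projection of the constant $1$ onto the top eigenspace.

**Lemma S2 (Spectrum).**

*(a) For every $F$, $|z_j|\le5^j/j!$, and $|z_j|\le(1-\kappa)z_1$ for $j\ge2$.*

*(b) If $z_1\ge c$, the nonnegative unit top eigenfunction $\varphi$ satisfies $\varphi(0)=0$, $\varphi'\asymp1$, and $\int\varphi\,dF\asymp1$.*

*(c) Uniformly over $F\in\mathcal G_{1/4}$ and $\psi\le0.15$, we have $z(u)\asymp1$ and $z'(u)\asymp b$. The derivatives of each order of $z(u)$ and of $(u,w)\mapsto\Phi_u(w)$ are uniformly bounded.*

*Proof.* The Taylor polynomial of $H$ of degree $j-1$ gives an operator of rank at most $j-1$, with error at most $5^j/j!$. This proves the first bound.

For the second, assume $F\ne\delta_0$. Since $\kappa\lambda s\le H(s)\le\lambda s$ on $[0,1]$, the Markov kernel

$$
\frac{H(ww')\varphi(w')F(dw')}{z_1\varphi(w)},\qquad w\in(0,1],
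$$

dominates $\kappa$ times the probability law proportional to $w'\varphi(w')F(dw')$. It therefore contracts oscillations by $1-\kappa$. Any other eigenfunction with nonzero eigenvalue is $O(w)$, so its ratio to $\varphi$ is bounded and nonconstant. Applying the contraction to this ratio proves (a).

The same kernel bounds give $z_1\asymp\int w^2dF$. Differentiating the eigenvalue equation shows that $\varphi'$ varies by a factor of at most $1/\kappa$ on $[0,1]$. Normalization gives (b).

For (c), the bound $dF_u\ge(1-\sqrt{0.9})\,dF$ gives $z(u)\asymp1$. On the circle $|\zeta-z(u)|=\kappa z(u)/2$, the resolvent is uniformly bounded on $L^2(F_u)$. It is then uniformly bounded on $C[0,1]$, because

$$
(\zeta-K_u)^{-1}=\zeta^{-1}\{1+K_u(\zeta-K_u)^{-1}\}.
$$

On $C[0,1]$ the operator $K_u$ is affine in $u$. The Neumann series thus extends $z(u)$ and $\Phi_u$ boundedly and analytically to complex discs of fixed radius. The identity $z(u)\Phi_u=K_u\Phi_u$ handles derivatives in $w$.

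Finally, differentiate the eigenvalue equation in $u$, pair it with $\varphi_u$, and use (1) to obtain

$$
z'(u)=\sqrt3\,b\,z(u)\int_0^1(\varphi_u^2)'\,F(1-F)\,dw .
$$

This is of order $b$, by (b) and because $1/8\le F\le7/8$ on $[3/8,5/8]$. ∎

## S2. Indistinguishable models with different strengths

**Lemma S3 (An oscillation with prescribed square).** *For every $J\ge1$ there is $\xi\in C_c^\infty(0,1)$ such that*

$$
\int\xi P\,dw=0,\qquad \int\{\xi^2-w(1-w)\}P\,dw=0
$$

*for all polynomials $P$ of degree at most $J$. Moreover, $\|\xi^{(j)}\|_\infty\le C_jJ^{2j-1}$ for $j\ge1$.*

*Proof.* Let $N=LJ$, with $L$ a large absolute integer. Divide $[0,\pi]$ into $N$ equal intervals with midpoints $\theta_i$. Let $I_i$ and $c_i$ be the images of these intervals and midpoints under $w=\sin^2(\theta/2)$. Let $A_i^2$ be the mean of $w(1-w)$ on $I_i$. Then

$$
A_i\asymp\sin\theta_i\ge1/N,\qquad |I_i|\asymp A_i/N .
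$$

**A sampling inequality.** We claim that for $k\in\{1,2\}$ and $\deg P\le J$,

$$
\sum_iA_i^k|I_i|\operatorname{osc}_{I_i}P\le\frac CL\sum_iA_i^k|I_i|\,|P(c_i)| . \tag{2}
$$

A trigonometric polynomial of degree at most $r\ge1$ satisfies $\|T\|_\infty\le Cr\|T\|_1$. Removing intervals of length $c/r$ around $0$ and $\pi$ therefore gives $\|T\|_1\le Cr\|T\sin\|_1$.

Put $p(\theta)=P(\sin^2(\theta/2))$. The left side of (2) is at most

$$
\frac CN\big(\|p'\sin^{k+1}\|_1+N^{-k-1}\|p'\|_1\big)
\le\frac CN\|p'\sin^{k+1}\|_1
\le\frac{CJ}N\|p\sin^{k+1}\|_1 .
$$

The first step applies the preceding inequality $k+1$ times. The second applies it to $p\sin^k$ and applies Bernstein's inequality to $p\sin^{k+1}$. The last norm is at most $C\sum_iA_i^k|I_i|(|P(c_i)|+\operatorname{osc}_{I_i}P)$. For large $L$, the oscillation term is absorbed on the left, proving (2).

**Exact moments.** Fix a nonnegative $\chi\in C_c^\infty(0,1/2)$ with $\int\chi^2=1/2$. For $(x,y)\in[-1/4,1/4]^{2N}$, put $\alpha_i^\pm=\sqrt{1+y_i-x_i^2/4}\pm x_i/2$. In the affine coordinate $v\in[0,1]$ of $I_i$, define

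$$
\xi=A_i\{\alpha_i^+\chi(v)-\alpha_i^-\chi(v-\tfrac12)\}.
$$

Replacing $P$ by $P(c_i)$ on each cell gives

$$
\int\xi P=\|\chi\|_1\sum_iA_i|I_i|x_iP(c_i)+E_1(P),
$$

$$
\int\{\xi^2-w(1-w)\}P=\sum_iA_i^2|I_i|y_iP(c_i)+E_2(P).
$$

The remainders are linear in $P$ and continuous in $(x,y)$. By (2), $|E_k(P)|\le(C/L)\sum_iA_i^k|I_i||P(c_i)|$. For large $L$, the Hahn–Banach theorem therefore gives $(x',y')$ in the same cube such that, for all $P$ of degree at most $J$,

$$
E_1(P)=-\|\chi\|_1\sum_iA_i|I_i|x_i'P(c_i),\qquad
E_2(P)=-\sum_iA_i^2|I_i|y_i'P(c_i).
$$

The set of such $(x',y')$ is nonempty and convex, and has closed graph as a function of $(x,y)$. Kakutani's theorem gives a fixed point, at which both integrals vanish. Lastly, $\|\xi^{(j)}\|_\infty\le C_j\max_iA_i|I_i|^{-j}\le C_jN^{2j-1}$. ∎

*Proof of Theorem 1(i).* Put

$$
R=\lambda^{-1}\log\log n,\qquad J=\Big\lceil\frac{(2+6\eta)\log n}{\log R}\Big\rceil,\qquad\tau=cJ^{-2s-1}.
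$$

Define $F_n(w)=w+\tau\xi(w)$, $b_n=b/(1-\tau^2)$, and $\psi_n=b_n^2$. For small $c$ we have $\|F_n'-1\|_{C^s}\le\varepsilon$, and $\psi_n-\psi\asymp\tau^2$ has the stated order. By (1), the conditional distribution functions of the two models differ by

$$
\tau\xi-\sqrt3\,u\,b_n\big[\tau(1-2w)\xi-\tau^2\{\xi^2-w(1-w)\}\big].
$$

This is orthogonal to polynomials of degree less than $J$. Hence, for every $u$, the two conditional laws have the same first $J$ moments.

Condition on the positions and change the mark laws one vertex at a time. At vertex $i$, condition also on the other marks, and let $N_i$ be the number of nodes within range. The probability vector of the edge pattern at $i$ is an entire function of $w=W_i$. Its $\ell^1$ norm on $|w|\le R$ is at most $(3e^{\lambda R})^{N_i}=(3\log n)^{N_i}$.

Its Taylor polynomial of degree $J$ has the same integral under both mark laws. By Cauchy's estimate, the change at $i$ thus costs at most $(3\log n)^{N_i}R^{-J}$ in total variation. Since $N_i\sim\operatorname{Bin}(n-1,2\eta/n)$, the total cost is at most

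$$
nR^{-J}\,\mathbb E(3\log n)^{N_1}\le n^{1+6\eta}R^{-J}\le1/n. \qquad∎
$$

## S3. Estimation from trees and cycles

**Proposition S4 (Stability).** *Let $(\psi,F)$ and $(\widetilde\psi,\widetilde F)$ belong to $[\psi_-,0.15]\times\mathcal F_{1/4}$, with the same $\lambda$. Suppose that $|t(D)-\widetilde t(D)|\le q^{-q}$ for every tree and cycle with at most $q$ vertices. Then $|b-\widetilde b|\le C(\log q/q)^2$.*

*Proof.* We may take $q$ large. Put $\delta=\log q/q$. Call a quantity *negligible* if it is $O(q^{-m})$ for every $m$, and a function *smooth* if its derivatives of each order are bounded. Both notions are uniform over the two models. Intervals below have length bounded away from zero, and we shrink them finitely many times by constant factors.

**Cycles align the top eigenvalues.** For the cycle $C_l$ we have $t(C_l)=\int\operatorname{tr}K_u^l\,d\rho$. For even $l$, this lies between $\int z(u)^ld\rho$ and $z(\sqrt2)^{l-2}$. Taking $l$th roots gives $z(\sqrt2)-\widetilde z(\sqrt2)=o(1)$.

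By Lemma S2, we can therefore choose an interval $I$ just below $z(\sqrt2)$ that lies inside the ranges of both $z$ and $\widetilde z$, and above all other eigenvalues of both models, with fixed margins. On $I$, the functions $S(x)=\rho\{z>x\}$ and $\widetilde S(x)=\rho\{\widetilde z>x\}$ are smooth, with $-S'\asymp-\widetilde S'\asymp1$.

Take a smooth cutoff $\alpha\ge0$ supported in $I$, and set $\chi(x)=\int_{-1}^x\alpha(S-\widetilde S)$. Then

$$
\int\{\operatorname{tr}\chi(K_u)-\operatorname{tr}\chi(\widetilde K_u)\}\,d\rho=\int\alpha(S-\widetilde S)^2dx .
$$

Approximate $\chi(x)/x^3$ by a polynomial of degree $q-3$. The error is negligible, the coefficient sum is at most $C^q$, and $\sum|z_j|^3\le1$. Hence the left side is negligible.

Since $S-\widetilde S$ is Lipschitz, it is uniformly negligible after shrinking $I$. Also $S(z(u))=\widetilde S(\widetilde z(u))$. After another shrinking, $z(u)-\widetilde z(u)$ is thus negligible whenever either value lies in $I$. Put $U=z^{-1}(I)$.

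**Trees determine a weighted degree law.** Define

$$
\nu_u(dw)=\Phi_u(w)F_u(dw),\qquad g_u(w)=\int H(ww')\,\nu_u(dw')=z(u)\Phi_u(w).
$$

Let $\mu_u$ be the image of $\nu_u$ under $g_u$. Its mass $|\nu_u|$ lies in $[c,1]$. We claim that, for $m\ge1$ and every $\Theta\in C^m$ vanishing for $u\notin U$,

$$
\Big|\iint\Theta(u,y)\,(\mu_u-\widetilde\mu_u)(dy)\,\rho(du)\Big|\le C_m\|\Theta\|_{C^m}\delta^m . \tag{3}
$$

Normalize $\|\Theta\|_{C^m}=1$. Choose a polynomial $Q:[-1,1]\to[0,1]$ of degree $k=\lceil C_m\log q\rceil$ that is within $q^{-m-1}$ of one on $I$, and of zero on all non-top eigenvalues. By Hoeffding's inequality, a suitable upper tail of $\operatorname{Bin}(k,(1+x)/2)$ works. Put $Y_u=K_uQ(K_u)1$. Then $|Y_u|\le1$, and $|Y_u-g_u|\le q^{-m-1}$ when $z(u)\in I$.

Let $\Theta^*(x,y)=\Theta(z^{-1}(x),y)$ for $x\in I$, and zero otherwise. With $r=\lfloor q/(4k)\rfloor$, approximate $\Theta^*$ on $[-1,1]^2$ within $C_mr^{-m}$ by $\sum_{j\le r}\chi_j(x)T_j(y)$. Here the $T_j$ are Chebyshev polynomials, $\deg\chi_j\le r$, and $|\chi_j|\le C_m$ by orthogonality. Consider

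$$
\mathcal L=\int\sum_{j\le r}\big\langle\chi_j(K_u)Q(K_u)1,\ T_j(Y_u)\big\rangle_{F_u}\,\rho(du).
$$

Each integral $\iint\prod_i(K_u^{l_i}1)\,dF_u\,d\rho$ is the density of the tree formed by paths of lengths $l_i$ with a common root. Thus $\mathcal L$ is a combination of densities of trees with at most $1+r+k+r(k+1)\le q$ vertices, with coefficient sum at most $C_m^q$. It follows that $\mathcal L-\widetilde{\mathcal L}$ is negligible, where the same polynomials are used in both models.

The non-top spectrum contributes $O(rq^{-m-1})$ to $\mathcal L$. The top eigenvalue contributes

$$
\iint\Theta^*(z(u),y)\,\mu_u(dy)\rho(du)+O(\delta^m).
$$

The same holds for the second model, where $\Theta^*(\widetilde z(u),y)-\Theta(u,y)$ is negligible. This proves (3).

**Inverting the degree map.** From now on, $\alpha\ge0$ denotes a smooth cutoff supported in $U$. Apply (3) to $\alpha(u)(|\nu_u|-|\widetilde\nu_u|)$. After shrinking $U$, the two masses differ negligibly there.

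On $[0,\infty)$, the function $g_u$ increases from zero to $|\nu_u|$. It satisfies $g_u(1)\le(1-\kappa)|\nu_u|$. It also satisfies $|\nu_u|-g_u(w)\le C/w$, because $\nu_u$ has bounded density. The same holds for $\widetilde g_u$.

Consequently, $\omega_u=g_u^{-1}$ and $\widetilde\omega_u=\widetilde g_u^{-1}$ are smooth in $(u,y)$ for $0\le y\le(1-\kappa/2)|\nu_u|$, with $y$-derivatives of order one. This interval contains the supports of both $\mu_u$ and $\widetilde\mu_u$, and test functions are extended smoothly beyond it. The function $\beta_u=\log(\omega_u/\widetilde\omega_u)$ is smooth as well.

Suppress $u$, and let a prime denote evaluation at $y'$. The definition of $g$ gives

$$
\int H(\omega\omega')\,\mu(dy')=y=\int H(\widetilde\omega\widetilde\omega')\,\widetilde\mu(dy').
$$

Hence

$$
\int\{H(\omega\omega')-H(\widetilde\omega\widetilde\omega')\}\,\mu(dy')=\int H(\widetilde\omega\widetilde\omega')\,(\widetilde\mu-\mu)(dy').
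$$

Integrate this against $\alpha(u)\beta_u(y)\mu_u(dy)\rho(du)$. The right side has the form (3) with a smooth test function of $(u,y')$, so it is negligible.

On the left, the term in braces equals $yy'(\beta+\beta')$ times a positive symmetric factor of order one. By symmetrization, the integral over $(y,y')$ is at least

$$
c\iint yy'(\beta+\beta')^2\,d\mu\,d\mu\ \ge\ 2c\int y\,d\mu\int y\beta^2\,d\mu .
$$

Now $\int y\,d\mu\asymp1$ and $|\omega-\widetilde\omega|\le Cy|\beta|$. After shrinking $U$, we conclude that

$$
\int_U\!\int|\omega_u-\widetilde\omega_u|\,d\mu_u\,d\rho\quad\text{is negligible.} \tag{4}
$$

**Recovering the amplitude.** Let $f\in C^2$ vanish on $[0,1/4]$. Apply (3) with $m=2$ to

$$
\Theta(u,y)=\alpha(u)\,\widetilde z(u)\,f(\widetilde\omega_u(y))/y .
$$

Its integral against $\widetilde\mu_u$ is exactly $\alpha(u)\int f\,d\widetilde F_u$. In the integral against $\mu_u$, the first step and (4) let us replace $(\widetilde z,\widetilde\omega)$ by $(z,\omega)$. Therefore

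$$
\Big|\int\alpha(u)\int f\,d(F_u-\widetilde F_u)\,\rho(du)\Big|\le C\|f\|_{C^2}\delta^2 .
$$

The inner integral is affine in $u$, so two cutoffs with separated supports bound both of its coefficients. Integrate by parts and mollify. For every Lipschitz $\chi$ vanishing on $[0,1/4]$, this gives

$$
\Big|\int\chi\,(F-\widetilde F)\,dw\Big|+\Big|\int\chi\,\{bF(1-F)-\widetilde b\widetilde F(1-\widetilde F)\}\,dw\Big|\le C\|\chi\|_{\rm Lip}\delta^2 .
$$

Use $\chi_0=(w-1/4)_+$ in the second term. In the first, use $\chi_0(1-F-\widetilde F)$, which has bounded Lipschitz norm. Because

$$
(F-\widetilde F)(1-F-\widetilde F)=F(1-F)-\widetilde F(1-\widetilde F),
$$

we obtain $|b-\widetilde b|\int\chi_0F(1-F)\,dw\le C\delta^2$. The integral is bounded below. ∎

*Proof of Theorem 1(ii).* Let $q=\lfloor\log n/(8\log\log n)\rfloor$. Choose any $(\widehat\psi,\widehat F)$ in the class whose tree and cycle densities on at most $q$ vertices are all within $n^{-1/4}$ of $\widehat t$. If there is none, put $\widehat\psi=\psi_-$.

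There are at most $C^q$ such motifs. By Lemma S1, the true parameter qualifies with probability at least $1-n^{-3/8+o(1)}$. On that event Proposition S4 applies, since $2n^{-1/4}\le q^{-q}$. Finally, $(\log q/q)^2\asymp(\log\log n)^4/(\log n)^2$. ∎

## S4. The path test

*Proof of Theorem 2(i).* Let $D_k$ be the path with $k$ edges, and put $p_k=(2\eta)^kt(D_k)$. Its estimate

$$
\widehat p_k=(2\eta)^k\,\widehat t(D_k)=n^k\operatorname{inj}(D_k,G_n)/(n)_{k+1}
$$

does not involve $(\lambda,\eta)$. Set

$$
J=\big\lceil2\sqrt{\log n/\log\log n}\,\big\rceil,\qquad\tau_n=n^{-1/2}J^{2J}.
$$

Reject unless some model with $\psi=0$ has $\max_{k\le2J}|p_k-\widehat p_k|\le\tau_n$. By Lemma S1, the true model violates this inequality with probability at most $2J(CJ)^{2J+1}J^{-4J}\to0$. This proves the statement under the null.

For the power, compare an alternative in the stated class with an arbitrary null model, whose quantities carry a superscript $0$. It suffices to prove

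$$
\max_{k\le2J}|p_k-p_k^0|\ge e^{-CJ}\psi . \tag{5}
$$

Indeed, $J\log J\sim\sqrt{\log n\log\log n}$, so the right side eventually exceeds $2\tau_n$.

We have $p_k=\int x^k\,d\sigma$, where $\sigma$ is the $\rho$-average of the spectral measures of $2\eta K_u$ at the vector $1$. Put $x^*=2\eta z(\sqrt2)\asymp1$. Let $x_1,x_2,\dots\in[-30,30]$ be the correspondingly scaled null eigenvalues.

If $x_1\ge(1+\kappa/2)x^*$, then $p_{2J}^0\ge cx_1^{2J}$ by Lemma S2(b), while $p_{2J}\le(x^*)^{2J}$. This gives (5).

Otherwise, $|x_j|\le(1-\kappa/2)x^*$ for $j\ge2$. Let $Q(x)=\prod_{j\le J}(x-x_j)$. Every remaining null eigenvalue has modulus at most $|x_J|$, so

$$
\int Q^2d\sigma^0\le\prod_{j\le J}\Big(\frac{60\cdot5^j}{j!}\Big)^2=e^{-(1+o(1))J^2\log J}\le\frac1n .
$$

For $u\in[\sqrt2-c,\sqrt2]$ we have $2\eta z(u)\ge(1-\kappa/4)x^*$. Each factor of $Q$ other than the first is then bounded below. Since $z'\ge cb$,

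$$
\int Q^2d\sigma\ge e^{-CJ}\int_{\sqrt2-c}^{\sqrt2}\{2\eta z(u)-x_1\}^2\rho(du)\ge e^{-CJ}\psi .
$$

The absolute coefficient sum of $Q^2$ is at most $31^{2J}$, and $1/n=o(e^{-CJ}\psi)$. This proves (5). ∎

## S5. Imitating sorting by a change of marginal

### Blocks and scores

Reduce the positions modulo $1/2$, and cut the resulting circle at every gap longer than $\eta/n$. Call the resulting groups of nodes *blocks*. No edge joins two blocks.

The *type* $R$ of a block of bounded size lists its nodes in order and records two things. The first is the graph of pairs within range, also denoted $R$. The second is the signs $\varsigma_{ij}$, equal to $1$ if $X_i,X_j$ are close on $\mathbb T$ and $-1$ if they are nearly antipodal.

After scaling by $n$, the local limit is a Poisson process of rate two with independent fair signs. Let $\pi_R$ be the limiting number of blocks of type $R$ per node, retaining only types with $\pi_R>0$. We use three standard facts.

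- The sums $n^{-1}\sum_B1$ and $n^{-1}\sum_B\phi(X_B)^2$, over blocks of type $R$ with first position $X_B$, both tend to $\pi_R$ in probability. This follows from first and second moments, since the type is determined within distance $O(1/n)$.
- The size of the block containing a given node has an exponential tail, uniformly in $n$, because uniform spacings are negatively associated.
- With $d(R)$ the maximum degree, $\sum_R\pi_R|R|^kA^{d(R)}<\infty$ for all $k$ and $A$. This follows from the preceding fact, the Poisson law of range degrees, and Cauchy–Schwarz.

Fix $F\ne\delta_0$. Under $P_R$, with expectation $E_R$, the ranks $V_i$ are independent uniforms, and each edge of $R$ is kept with probability $H(W_iW_j)$. Every spanning subgraph $G$ of $R$ has positive probability.

Let $\mathcal H$ be the Hilbert space of functions $Z(R,G)$ with $E_RZ=0$ for all $R$ and $\|Z\|^2=\sum_R\pi_RE_RZ^2<\infty$. For bounded $f$ with $\int f\,dF=0$, it contains the scores

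$$
s_f=E_R\Big[\sum_if(W_i)\,\Big|\,G\Big],\qquad
s_\psi=E_R\Big[\sum_{i<j}\varsigma_{ij}a(V_i)a(V_j)\,\Big|\,G\Big].
$$

Call $Z$ *additive* if $Z=\Gamma(G)-E_R\Gamma$, where $\Gamma$ sums an isomorphism-invariant weight $\gamma$ over the components of $G$. We normalize $\gamma$ to vanish on a single vertex. The values of $Z$ on complete types then determine $\gamma$.

Let $\mathcal A_k\subset\mathcal H$ be the closed subspace of functions that are additive on types with $|R|\le k$. These spaces decrease to the space $\mathcal A$ of all additive elements. Let $\Pi_k$ project onto the finite-dimensional part of $\mathcal A_k$ that vanishes for $|R|>k$. Projections onto decreasing subspaces converge, so

$$
\limsup_{k\to\infty}\|\Pi_kZ\|\le\|\Pi_{\mathcal A}Z\| . \tag{6}
$$

### Comparison of graph laws

**Lemma S5 (Only additive scores matter).** *With $dF_n=(1+f/\sqrt n)\,dF$, for every $k$,*

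$$
\limsup_{n\to\infty}\mathrm{TV}(P_{h/\sqrt n,F},P_{0,F_n})\le\|\Pi_k(hs_\psi-s_f)\|+C(h+\|f\|_\infty)e^{-ck}.
$$

*Proof.* **Symmetrization.** Translate each block by $1/2$ independently with probability one half, a cluster flip in the manner of Swendsen and Wang (1987). This preserves the graph and the uniform law of the positions, and it reverses $\phi$ on each translated block.

Under $\psi=h/\sqrt n$, we may therefore assume that, given the positions, blocks are independent with rank densities

$$
\ell_B=\frac12\sum_\pm\prod_{i\in B}\{1\pm b\,\phi(X_i)a(V_i)\}.
$$

Condition on the positions in both models. Both graph laws are exchangeable, so it suffices to compare the numbers of components in each isomorphism class.

**Large blocks.** Orthogonality gives $\int(\ell_B-1)^2\le\cosh(2\psi|B|)-1$. The squared Hellinger distance from $\ell_B$ to one is bounded, and hence at most $C\psi^2|B|^2$. For the block density $\prod_i\{1+f(W_i)/\sqrt n\}$ of the null model, it is at most $|B|\|f\|_\infty^2/n$. Summing over blocks with $|B|>k$ and using the exponential tail gives the second term of the bound.

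**Small blocks.** A block of type $R$, with $|R|\le k$, carries the graph $G$ with probability

$$
P_R(G)\{1+n^{-1/2}h\,\phi(X_B)^2s_\psi+O(1/n)\}
\quad\text{or}\quad
P_R(G)\{1+n^{-1/2}s_f+O(1/n)\}
$$

in the two models. Let $M_{R,G}$ count these blocks, and put $\Delta=hs_\psi-s_f$. The two conditional means of $M_{R,G}$ differ by $\sqrt n\,\pi_RP_R(G)\Delta(R,G)+o_p(\sqrt n)$.

The cell probabilities converge uniformly to positive limits, so the local limit theorem for sums of independent categorical variables applies. Both laws of $M$ are within $o_p(1)$ in total variation of discretized Gaussians with the same multinomial covariance, on the lattice given by the type totals.

The map from $M$ to the type totals and component counts is an integer matrix. By the definition of $\Pi_k$, the vector $v_{R,G}=\pi_RP_R(G)(\Delta-\Pi_k\Delta)(R,G)$ lies in its kernel. This kernel is a rational subspace, so it contains integer vectors $v_n=\sqrt n\,v+O(1)$.

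Adding $v_n$ to $M$ in the null model changes no component count. After this shift, the Mahalanobis distance between the two means tends to $\|\Pi_k\Delta\|$. That distance bounds the limiting total variation. ∎

### Completeness of the marginal scores

Let $F_*$ give mass $1-\varepsilon/4$ to the uniform law on $[\varepsilon/4,1]$. Let it place the remaining mass on atoms that form an infinite subset of $[1/2,1]$, linearly independent over $\mathbb Q$. Then $\mathrm{TV}(F_*,F_\circ)\le\varepsilon/2$.

**Lemma S6 (Completeness).** *Let $F=F_*$. If $Z\in\mathcal A$ is orthogonal to $s_f$ for every centered polynomial $f$, then $Z=0$.*

*Proof.* The proof isolates a copy of a given connected graph one vertex at a time.

**Patterns.** A *pattern* is a finite connected graph $D$ whose vertices are declared open or closed, with no edge between two open vertices. For marks $w$ on the open vertices, define

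$$
\Psi_D(w)=\sum_R\pi_R\sum_{\iota:D\hookrightarrow R}\ \sum_{E'\subseteq E(D)}(-1)^{|E(D)\setminus E'|}\,E_R^{\iota,E',w}Z .
$$

Under $E_R^{\iota,E',w}$, the edges present at the images of closed vertices are exactly $\iota(E')$. The open vertices have marks $w$, and all other marks and edges are generated as under $P_R$.

Fix an open vertex $o$, and write $w'$ for the other open marks. Let $D_{S,k}$ be obtained by closing $o$ and joining it to a set $S$ of other open vertices and to $k$ new open vertices. Write its function as $\Psi_{S,k}(w',y)$. This is symmetric in the new marks $y=(y_1,\dots,y_k)$.

For a function $\zeta$ of independent Bernoulli variables with means $p_j$,

$$
\mathbb E\zeta=\sum_T\prod_{j\in T}p_j\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\zeta(\mathbf 1_{T'}).
$$

Applying this to the random edges at $o$ gives

$$
\Psi_D(w)=\sum_{S,k}\frac1{k!}\prod_{j\in S}H(w_ow_j)\int\prod_{l\le k}H(w_oy_l)\,\Psi_{S,k}(w',y)\,F^k(dy). \tag{7}
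$$

**Convergence.** For a vertex set $I$ of $R$, let $Z_I^*$ be the maximum of $|Z|$ over all settings of the edges touching $I$. The marks are bounded away from zero, so all edge probabilities lie in $[c,1-c]$. Therefore $E_R(Z_I^*)^2\le c^{-|I|d(R)}E_RZ^2$.

Allow complex $w',y$ of modulus at most $r$. In an embedding of $D_{S,k+m}$, let $I$ be the image of $D_{S,k}$. The complex weights of the edges touching $I$ have total modulus at most $C_r^{|I|d(R)}$. Once the last $m$ marks are integrated, the other edges have their law under $P_R$. There are at most $|R|^{|I|}d(R)^m$ embeddings and $C2^m$ terms in the alternating sum. Hence, for every $A>0$,

$$
\sum_m\frac{A^m}{m!}\int\sup_{|w'|,|y|\le r}|\Psi_{S,k+m}(w',y,y')|\,F^m(dy')
\le C\sum_R\pi_R|R|^{|I|}C^{d(R)}(E_RZ^2)^{1/2}<\infty, \tag{8}
$$

by Cauchy–Schwarz. The constants depend on $D,k,r,A$. The same estimate shows that every $\Psi_D$ is entire, and it justifies all rearrangements in this proof.

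**Closing a vertex.** We claim that if $\Psi_D$ does not depend on $w_o$, then $\Psi_{S,k}\equiv0$ for $(S,k)\ne(\varnothing,0)$. By (7), it then also follows that $\Psi_{\varnothing,0}=\Psi_D$.

Define the entire functions

$$
\Xi_{S,k}(w',y)=(-1)^{|S|+k}\sum_{S'\supseteq S}\sum_{m\ge0}\frac1{m!}\int\Psi_{S',k+m}(w',y,y')\,F^m(dy').
$$

By (8) and the binomial theorem, the same formula holds with $\Xi$ and $\Psi$ interchanged. Expanding $H(s)=1-e^{-\lambda s}$ in (7) gives

$$
\Psi_D(w)=\sum_{S,k}\frac1{k!}\int\exp\Big\{-\lambda w_o\Big(\sum_{j\in S}w_j+\sum_{l\le k}y_l\Big)\Big\}\,\Xi_{S,k}(w',y)\,F^k(dy).
$$

For positive $w'$, this is the Laplace transform in $\lambda w_o$ of a finite signed measure on $[0,\infty)$. The transform is constant, so the measure vanishes away from zero.

Choose $w'$ so that its coordinates, together with the atoms of $F$, are linearly independent over $\mathbb Q$. Such choices are dense. If the $y_l$ are atoms, the number $\sum_Sw_j+\sum_ly_l$ then determines $S$ and the multiset $\{y_l\}$. Terms involving the continuous part of $F$ contribute no point masses. The mass at this number is therefore a positive multiple of $\Xi_{S,k}(w',y)$, which must vanish unless $(S,k)=(\varnothing,0)$.

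The atoms have an accumulation point. The identity theorem in each $y_l$, and continuity in $w'$, give $\Xi_{S,k}\equiv0$ for $(S,k)\ne(\varnothing,0)$. The inverse formula proves the claim.

**Conclusion.** If $D$ is a single open vertex, then $\langle Z,s_f\rangle=\int f\,\Psi_D\,dF$. The hypothesis makes $\Psi_D$ constant on the support of $F$, and hence everywhere.

Now let $D$ be any connected graph with at least one edge. Close its vertices in breadth-first order. By the claim, the function vanishes after the first step and stays zero. When all vertices are closed, the copy of $D$ is separated from the rest of the block. Additivity and cancellation in the alternating sum give

$$
0=\Big\{\sum_R\pi_R\operatorname{inj}(D,R)\Big\}\sum_{E'\subseteq E(D)}(-1)^{|E(D)\setminus E'|}\,\Gamma(V(D),E').
$$

The first factor is positive. Induction on the number of edges gives $\gamma(D)=0$ for every connected $D$, so $Z=0$. ∎

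*Proof of Theorem 2(ii).* At $F_*$, Lemma S6 says that the projections $\Pi_{\mathcal A}s_f$ are dense in $\mathcal A$. Choose a centered polynomial $f$ with $\|\Pi_{\mathcal A}(hs_\psi-s_f)\|<\delta/2$. By (6), we may then choose $k$ so that the bound of Lemma S5 is less than $\delta$.

Keep $k$ and $f$ fixed, recentering $f$ as $F$ varies. The bound depends on $F$ through $\int f\,dF$ and finitely many numbers $P_R(G)$, $P_R(G)s_f$, and $P_R(G)s_\psi$. These are integrals of continuous functions against products of $dF$ and $d\{F(1-F)\}$, so they are weakly continuous in $F$. The range of $\Pi_k$ has constant dimension. The bound is therefore less than $\delta$ on a weak neighborhood of $F_*$.

That neighborhood contains a law $F$ with a smooth positive density and $\mathrm{TV}(F,F_\circ)<\varepsilon$. Apply Lemma S5 to this law. ∎

*Proof of Theorem 2(iii).* List the connected graphs with between $2$ and $q$ vertices as $D_1,\dots,D_m$. The centered counts $Z_i=\operatorname{inj}(D_i,G)-E_R\operatorname{inj}(D_i,G)$ lie in $\mathcal A$. They are linearly independent, because the matrix $\operatorname{inj}(D_i,D_j)$ is triangular with positive diagonal when the graphs are ordered by number of edges. Moreover,

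$$
\langle Z_i,s_f\rangle=\Big\{\sum_R\pi_R\operatorname{inj}(D_i,R)\Big\}\,\frac{d}{d\tau}\Big|_{\tau=0}t_{0,(1+\tau f)F}(D_i).
$$

By Lemma S6, there are polynomials $f_1,\dots,f_m$ such that the Jacobian of $(t_{0,F}(D_i))_i$ in the directions $(f_j-\int f_j\,dF)\,dF$ is nonsingular at $F_*$.

Its determinant is weakly continuous in $F$, so it is nonzero at some law $F_1$ with a smooth density. It is also polynomial along segments. It is therefore nonzero at $F=(1-\tau)F_\circ+\tau F_1$ for all but finitely many $\tau$. Choose such a $\tau>0$ with $\|F'-1\|_{C^s}<\varepsilon$.

By the inverse function theorem, small polynomial perturbations of $F$ realize every vector near $(t_{0,F}(D_i))_i$ with $\psi=0$. For small $\psi$, this includes $(t_{\psi,F}(D_i))_i$. ∎
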